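# Analyticity of Two-Dimensional Hilbert-style Calculi over Kripke Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetrical Hilbert-style calculus is analytic when its proofs need only the subformulas of the goal and the results of substituting these into finitely many fixed formulas. We ask how many variables the fixed formulas must have, and whether further dimensions of judgment can replace variables. For the consequence relation of $\mathsf{BD}_n$, the intermediate logic of depth $n\ge 2$, the answer is exactly $n$. We give a finite two-dimensional calculus, in the original language, that is analytic with $n$ variables. No finite calculus manages with fewer, whatever its dimension and auxiliary connectives, and no finite one-dimensional calculus in the original language is analytic at all. The lower bound also shows, with no complexity-theoretic assumption, that no finite analytic calculus with modus ponens has exactly the intuitionistic implicational theorems. Finally, we construct a coNP-complete intermediate logic whose consequence relation has no finite analytic calculus.

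**Keywords:** Two-dimensional consequence · Analyticity · Intermediate logics · Ramsey theory

## 1 Introduction

In a two-dimensional consequence relation [2], a formula may be accepted and it may be rejected, and neither judgment determines the other. Rejection can therefore be useful even to someone who only wants to know what follows from accepted premises, since a derivation may pass through rejections on its way to an accepted conclusion.

Greati, Marcelino and Marcos [10] introduced symmetrical Hilbert-style calculi for such relations, extending the one-dimensional theory of [3, 15, 19]. They call a calculus *$\Psi$-analytic* when proofs can be confined to the subformulas of the goal and the formulas obtained by substituting these into members of $\Psi$. They showed that every finite monadic two-dimensional matrix has an analytic calculus. They also showed that, when the calculus and $\Psi$ are finite, proof search takes at most exponential time and provability is in coNP. Greati and Marcos [11] later proved that the second dimension can be indispensable: the logic **mCi**, which has a five-valued non-deterministic matrix, is finitely axiomatizable in two dimensions but not in one.

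These constructions start from a finite matrix, and their $\Psi$ consists of formulas in one variable. The definition of analyticity in [10] and the accompanying algorithm, however, allow any number of variables. A calculus thus has two resources, its dimensions and the variables of $\Psi$. How many variables does a given logic need, and can one resource replace the other?

We answer this for the intermediate logics $\mathsf{BD}_n$ of Kripke frames of depth at most $n$. A calculus *for* a logic is required to capture its consequences from finite sets of premises. For every $n\geq2$ we prove the following.

- Two dimensions and $n$ variables suffice, with no new connective (Theorem 2).
- One dimension, with no new connective, does not suffice for any number of variables (Theorem 3).
- Fewer than $n$ variables do not suffice in any dimension, even with new connectives (Theorem 4).

The last result uses only implication. It excludes finite analytic calculi for intuitionistic logic and for the constructive bilateral logics built upon it. The coNP bound of [10], like the reduction of analytic pure sequent calculi to SAT by Lahav and Zohar [13], yields such an exclusion through Statman's theorem [20], but only if $\mathrm{NP}\ne\mathrm{PSPACE}$. We know of no earlier unconditional result of this kind for arbitrary finite $\Psi$. We also show that the coNP bound has no converse, even among intermediate logics (Theorem 5).

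Several of our tools are borrowed. The calculus is a variant of prefixed tableaux [9] whose prefixes are sequences of formulas. The lower bounds use a voting argument reminiscent of near-unanimity operations in constraint satisfaction [8], together with Tseitin's parity formulas [21] and Ramsey theory. Our use of the Hales–Jewett theorem is inspired by the partite construction [16] and by Ramsey-theoretic bounds for multi-party protocols [5]. Theorem 5 adapts Ramsey's method of stretching a homogeneous set [18]; very long paths serve a similar purpose in [6].

Section 2 fixes the framework. Section 3 presents the calculi and proves them sound, complete and analytic. Section 4 contains the three impossibility results, and Section 5 lists some remaining questions. Two routine lemmas are proved in the appendix.

## 2 Preliminaries

### 2.1 Languages and calculi

Formulas are built from denumerably many variables over a propositional signature. We write $\mathrm{props}(\Theta)$ for the set of variables occurring in $\Theta$, and $[d]$ for $\{1,\dots,d\}$.

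In dimension $d\geq1$, a *signed formula* is an expression $i{:}A$ with $i\in[d]$, and a *statement* is a pair $X/Y$ of sets of signed formulas. A *finite calculus* $\mathcal C$ is a finite set of statements with finite components, called *rules*. Their *instances* are obtained by substitution. A *proof* of $X/Y$ is a finite tree, labelled with sets of signed formulas or with $\star$, such that:

- the label of the root is contained in $X$;
- each inner node, with label $Z$, is expanded by an instance $X'/Y'$ with $X'\subseteq Z$, so that its children are labelled $Z\cup\{y\}$ for $y\in Y'$, or its only child is labelled $\star$ if $Y'=\varnothing$;
- the label of each leaf is $\star$ or meets $Y$.

Read $1{:}A$ as "$A$ is accepted" and $2{:}A$ as "$A$ is rejected". For $d=2$ these are the finite and finitary calculi of [10], and for $d=1$ they are multiple-conclusion calculi in the sense of [19]. We abbreviate the statement $\{1{:}G\mid G\in\Gamma\}/\{1{:}A\}$ to $\Gamma\Rightarrow A$, and write $\Gamma\vdash_{\mathcal C}A$ when it is provable. Thus $\vdash_{\mathcal C}$ is the single-conclusion part of what [10] calls the $\mathsf t$-aspect. A *theorem* of $\mathcal C$ is a formula $A$ with $\varnothing\vdash_{\mathcal C}A$.

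Let $\mathrm{Sub}(s)$ be the set of subformulas of a statement $s$, and put
$$\mathrm{Sub}^\Psi(s)=\mathrm{Sub}(s)\cup\{\psi(A_1,\dots,A_j)\mid \psi(p_1,\dots,p_j)\in\Psi,\ A_1,\dots,A_j\in \mathrm{Sub}(s)\}.$$
A proof of $s$ is *$\Psi$-analytic* if it uses only formulas of $\mathrm{Sub}^\Psi(s)$. A calculus is *$\Psi$-analytic* if each provable statement has such a proof.

**Definition 1.** For $k\ge1$, a calculus is *$k$-analytic* if it is $\Psi$-analytic for some finite $\Psi$ whose members have at most $k$ variables each. It is *analytic* if it is $k$-analytic for some $k$.

The number of variables in the rules themselves is not restricted.

### 2.2 Positions

A *position* on a set $E$ of formulas is a map $u:E\to\mathcal P([d])$. It *satisfies* $i{:}A$ if $i\in u(A)$, and it *accepts* $A$ if $1\in u(A)$. It *violates* a statement $X/Y$ whose formulas lie in $E$ if it satisfies all of $X$ and none of $Y$.

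A position is *coherent*, for a given calculus, if it violates no instance of a rule. It is *total* if $E$ is the whole language. If $v$ is total and coherent, then so is $v\circ\sigma$ for every substitution $\sigma$. The following standard fact is proved in the appendix.

**Lemma 1.** *Let $\mathcal C$ be a finite calculus, and let $E$ contain the formulas of a statement $s$. Then $s$ has a proof using only formulas of $E$ iff no coherent position on $E$ violates $s$.*

From now on, $m\ge1$ denotes a bound on the number of formulas in a rule of the calculus under discussion. Since an instance involves at most $m$ formulas, we have:

$(\ast)$ *A position is coherent if, on each set of at most $m$ formulas of its domain, it agrees with some total coherent position.*

This allows coherent positions to be formed by voting.

**Lemma 2.** *Let $k\geq1$ and $M=km+2$. Let $v_1,\dots,v_M$ be total coherent positions such that:*

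1. *each $F\in\mathrm{Sub}^\Psi(\Gamma\Rightarrow A)$ has the same value $v_j(F)$ for all but at most $k$ indices $j$;*
2. *each member of $\Gamma$ is accepted by $v_j$ for all but at most one $j$, and no $v_j$ accepts $A$.*

*Then $\Gamma\Rightarrow A$ has no $\Psi$-analytic proof.*

*Proof.* Let $u(F)$ be a value as in item 1. Any $m$ formulas exclude at most $km<M$ indices, so $u$ is coherent by $(\ast)$. On each formula, $u$ agrees with $v_j$ for at least $M-k\ge2$ indices. By item 2, it therefore accepts $\Gamma$ and not $A$. Apply Lemma 1. ∎

### 2.3 Intermediate logics

We use intuitionistic Kripke semantics for the connectives $\wedge,\vee,\to,\bot$, with $\neg A=A\to\bot$; see [4]. Intuitionistic logic is denoted by $\mathsf{IPC}$. For an intermediate logic $\mathsf L$ and finite $\Gamma$, we write $\Gamma\vdash_{\mathsf L}A$ when $\bigwedge\Gamma\to A\in\mathsf L$.

We call $\mathcal C$ a *calculus for* $\mathsf L$ if $\vdash_{\mathcal C}$ and $\vdash_{\mathsf L}$ agree on all finite $\Gamma$ and all $A$ in this language. The calculus may have further connectives. If it has none, it is *in the original language*.

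The *depth* of a point is the greatest number of points in an ascending chain starting from it. The logic $\mathsf{BD}_n$ consists of the formulas valid on all frames whose points have depth at most $n$. In particular, $\mathsf{BD}_1$ is classical logic.

## 3 Axiomatizing the Logics of Bounded Depth

Fix $n\geq1$. Acceptance will describe the root of a Kripke model, and rejection will describe the other points. A point is named by the sequence of implications that one has set out to refute on the way to it. In depth $n$, sequences of length at most $n-1$ suffice.

Let $\bot_1=\bot$ and $\bot_{j+1}=\bot\wedge\bot_j$. Define
$$\kappa_j(p_1,\dots,p_j,q)=\bot_j\wedge\bigl(p_1\to(\cdots\to(p_j\to q))\bigr),\qquad \Psi_n=\{\kappa_1,\dots,\kappa_{n-1}\}.$$
Each member of $\Psi_n$ has at most $n$ variables. A *code* is a substitution instance of a member of $\Psi_n$. A code determines its index $j$ and its arguments, and it contains those arguments as subformulas.

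An *address* is a sequence $\alpha$ of fewer than $n$ formulas. We write $\langle\alpha\rangle A$ for the signed formula $1{:}A$ if $\alpha$ is empty, and for $2{:}\kappa_j(\alpha,A)$ if $\alpha$ has length $j\ge1$.

**Definition 2.** The two-dimensional calculus $\mathcal C_n$ has the following rules, where $\pi=(p_1,\dots,p_j)$ and $0\le j<n$. For every $j$:

- $(\bot)$ $\ \langle\pi\rangle\bot\,/\,\varnothing$
- $(\wedge)$ $\ \langle\pi\rangle(q\wedge r)\,/\,\langle\pi\rangle q$; $\quad\langle\pi\rangle(q\wedge r)\,/\,\langle\pi\rangle r$; $\quad\langle\pi\rangle q,\langle\pi\rangle r\,/\,\langle\pi\rangle(q\wedge r)$
- $(\vee)$ $\ \langle\pi\rangle q\,/\,\langle\pi\rangle(q\vee r)$; $\quad\langle\pi\rangle r\,/\,\langle\pi\rangle(q\vee r)$; $\quad\langle\pi\rangle(q\vee r)\,/\,\langle\pi\rangle q,\langle\pi\rangle r$
- $(\to)$ $\ \langle\pi\rangle(q\to r),\langle\pi\rangle q\,/\,\langle\pi\rangle r$; $\quad\langle\pi\rangle r\,/\,\langle\pi\rangle(q\to r)$

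For $j<n-1$:

- (Per) $\ \langle\pi\rangle q\,/\,\langle\pi,r\rangle q$
- (Wit1) $\ \varnothing\,/\,\langle\pi\rangle(q\to r),\ \langle\pi\rangle q,\ \langle\pi,q\to r\rangle q$
- (Wit2) $\ \langle\pi,q\to r\rangle r\,/\,\langle\pi\rangle(q\to r),\ \langle\pi\rangle q$

For $j=n-1$:

- (Top) $\ \varnothing\,/\,\langle\pi\rangle(q\to r),\ \langle\pi\rangle q$

**Example 1.** Let $B=q\to(p\vee\neg p)$, so that $q\vee B$ is the characteristic axiom of $\mathsf{BD}_2$. In $\mathcal C_2$, rule (Top) splits the empty root into $\langle B\rangle\neg p$ and $\langle B\rangle p$. Both branches yield $\langle B\rangle(p\vee\neg p)$. Rule (Wit2) then splits each of them into $1{:}B$ and $1{:}q$, and $(\vee)$ gives $1{:}(q\vee B)$ on all four branches.

A *selection* in a Kripke model is a map $w$ from a non-empty prefix-closed set of addresses to points, satisfying the following conditions whenever the addresses involved are in its domain:

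- (S1) $w(\alpha)$ has depth at most $n-|\alpha|$;
- (S2) $w(\alpha)\le w(\alpha,F)$;
- (S3) if $w(\alpha)$ forces neither $A\to B$ nor $A$, then $w(\alpha,A\to B)$ forces $A$ and does not force $B$.

Suppose $w$ is defined on all addresses. A total position *describes* $w$ if it satisfies $\langle\alpha\rangle A$ exactly when $w(\alpha)$ forces $A$. Such positions exist because codes are uniquely readable, and their rejections of non-codes may be chosen freely.

**Lemma 3.** *Every selection extends to one defined on all addresses. Every position describing such an extension is coherent for $\mathcal C_n$.*

*Proof.* We extend by recursion on length. Suppose that $|\alpha|<n-1$, that $w(\alpha)$ is defined, and that $w(\alpha,F)$ is not. If $F=A\to B$ and the hypothesis of (S3) holds, choose a point above $w(\alpha)$ that forces $A$ and not $B$. It is strictly above $w(\alpha)$, which does not force $A$. Otherwise choose any point strictly above $w(\alpha)$, or $w(\alpha)$ itself if it is maximal. In each case (S1)–(S3) are preserved.

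As for coherence, the forcing clauses take care of $(\bot)$, $(\wedge)$, $(\vee)$ and $(\to)$. Condition (S2) takes care of (Per), and (S3) of (Wit1) and (Wit2). By (S1), addresses of length $n-1$ are sent to maximal points, which takes care of (Top). ∎

**Theorem 1.** *For finite $\Gamma$, if $\Gamma\vdash_{\mathcal C_n}A$ then $\Gamma\vdash_{\mathsf{BD}_n}A$.*

*Proof.* Suppose a point of depth at most $n$ forces $\Gamma$ and not $A$. Sending the empty address to it defines a selection. Lemma 3 gives a total coherent position violating $\Gamma\Rightarrow A$, and Lemma 1 applies. ∎

For the converse, we read a Kripke model off any coherent position on the generalized subformulas.

**Lemma 4.** *Let $s$ be a statement, $S=\mathrm{Sub}(s)$, and $u$ a position on $\mathrm{Sub}^{\Psi_n}(s)$ coherent for $\mathcal C_n$. Let $T$ be the set of addresses with entries in $S$, ordered by the prefix relation. Let $\alpha$ force a variable $p$ iff $p\in S$ and $u$ satisfies $\langle\alpha\rangle p$. Then:*

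1. *$T$ is a Kripke model in which, for $A\in S$, a point $\alpha$ forces $A$ iff $u$ satisfies $\langle\alpha\rangle A$;*
2. *the identity map on $T$ is a selection.*

*Proof.* All instances used below lie within $\mathrm{Sub}^{\Psi_n}(s)$. The valuation is persistent by (Per). We prove the equivalence in item 1 by induction on the formula. The cases of $\bot$, $\wedge$ and $\vee$ are immediate from their rules, so let $A\to B\in S$.

Suppose $u$ satisfies $\langle\alpha\rangle(A\to B)$. By (Per) and $(\to)$, for each $\beta\ge\alpha$ it satisfies $\langle\beta\rangle B$ if it satisfies $\langle\beta\rangle A$. Hence $\alpha$ forces $A\to B$.

Suppose it does not. By $(\to)$, it does not satisfy $\langle\alpha\rangle B$. If it satisfies $\langle\alpha\rangle A$, then $\alpha$ itself refutes $A\to B$. Otherwise (Top) implies $|\alpha|<n-1$, so $\beta=(\alpha,A\to B)$ belongs to $T$. By (Wit1) and (Wit2), $u$ satisfies $\langle\beta\rangle A$ and not $\langle\beta\rangle B$. Again $\alpha$ does not force $A\to B$.

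This last case also establishes (S3). Conditions (S1) and (S2) are clear. ∎

**Theorem 2.** *$\mathcal C_n$ is a finite two-dimensional calculus for $\mathsf{BD}_n$ in the original language. It is $\Psi_n$-analytic, and hence $n$-analytic.*

*Proof.* Let $s$ be any two-dimensional statement without a $\Psi_n$-analytic proof. By Lemma 1, some coherent $u$ on $\mathrm{Sub}^{\Psi_n}(s)$ violates $s$. Take $S$ and $T$ from Lemma 4, and extend the identity on $T$ to a selection $w$ on all addresses. Let $v$ describe $w$ and agree with $u$ on the rejection of non-codes in $S$. By Lemma 3, $v$ is coherent.

We claim that $v$ and $u$ agree on $S$. For acceptance, this is Lemma 4 at the empty address. If a code $\kappa_j(\alpha,A)$ belongs to $S$, then $\alpha\in T$ and $A\in S$, so Lemma 4 gives agreement on its rejection. Thus $v$ violates $s$, and $s$ is unprovable. This proves analyticity.

If $s$ is $\Gamma\Rightarrow A$, the root of $T$ has depth at most $n$ and forces $\Gamma$ but not $A$. This proves the converse of Theorem 1. ∎

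In particular, the proof-search algorithm of [10] applies unchanged to every $\mathsf{BD}_n$.

## 4 Limits of Analytic Proof Search

### 4.1 One dimension is not enough

A *fan* is a root below a finite non-empty antichain of *middle points*. A *topped fan* has, in addition, a greatest point above the middle points.

**Theorem 3.** *Let $\mathsf L$ be an intermediate logic that is valid on all fans or on all topped fans. Then no finite one-dimensional calculus for $\mathsf L$ in the original language is analytic.*

*Proof.* Let $\mathcal C$ be such a calculus. Take any model on a rooted frame validating $\mathsf L$. We first show that the position accepting exactly the formulas forced at the root is coherent.

Suppose it violates an instance $\Gamma/\Delta$ of a rule. Take a variable $q$ not occurring in this instance, and make it true exactly off the root. The root then forces $\Gamma'=\Gamma\cup\{B\to q\mid B\in\Delta\}$ and not $q$. So $\Gamma'\nvdash_{\mathcal C}q$, and some total coherent position accepts $\Gamma'$ and not $q$. By coherence it accepts some $B\in\Delta$. This contradicts $B,B\to q\vdash_{\mathcal C}q$.

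Now suppose that $\Psi$ witnesses the $k$-analyticity of $\mathcal C$, and put $M=km+2$. A graph on $[M]$ is *correct at* $i$ if the degree of $i$ is odd in case $i=1$, and even otherwise. No graph is correct at every vertex, since the sum of the degrees is even.

Take a variable $z$ and variables $x_{ij}=x_{ji}$ for the possible edges, and write ${\sim}B$ for $B\to z$. Let $P_i$ be the full disjunctive normal form, in the literals $x_{ij}$ and ${\sim}x_{ij}$ with $j\ne i$, that expresses correctness at $i$. Any choice of one disjunct from each $P_i$ contains a complementary pair of literals. Hence $P_1,\dots,P_M\vdash_{\mathsf{IPC}}z$. Intuitionistically, $\Gamma,B\vdash z$ implies $\Gamma,{\sim}{\sim}B\vdash z$. Therefore the statement
$$s\ =\ {\sim}{\sim}P_1,\dots,{\sim}{\sim}P_M\Rightarrow z$$
is provable in $\mathcal C$.

Let $W_j$ be the set of graphs that are correct at all vertices except $j$. The empty graph is in $W_1$. For $j\neq j'$, toggling the edge $\{j,j'\}$ is a bijection from $W_j$ to $W_{j'}$.

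Form the fan, or the topped fan, whose middle points are the members of $W_j$. Let the root force no variable, let each graph force exactly the variables of its edges, and let the top, if present, force all variables. Let $v_j$ be the coherent position given by the root. It does not accept $z$. For $i\ne j$, every middle point forces $P_i$. So neither a middle point nor the root forces ${\sim}P_i$, and $v_j$ accepts ${\sim}{\sim}P_i$.

Finally, let $F\in\mathrm{Sub}^\Psi(s)$. There is a set $I$ of at most $k$ vertices that meets every edge whose variable occurs in $F$. For distinct $j,j'\notin I$, toggling $\{j,j'\}$ gives an isomorphism between the two frames that respects the variables of $F$. Thus $v_j(F)=v_{j'}(F)$. By Lemma 2, $s$ has no $\Psi$-analytic proof, a contradiction. ∎

The theorem covers $\mathsf{BD}_n$ for all $n\geq2$. More generally, Maksimova [14] proved that an intermediate logic which is not the logic of a finite frame is valid on all finite chains, on all fans, or on all topped fans. So Theorem 3 covers every such logic that contains some $\mathsf{BD}_n$.

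### 4.2 Fewer variables are not enough

With more dimensions or more connectives, a Kripke model no longer determines a position, and the symmetry used above is lost. We will treat the additional information as an arbitrary colouring, and recover enough symmetry from the following theorem.

**Hales–Jewett theorem** [12]. *For every finite non-empty set $W$ and every number of colours there is an $N$ such that each colouring of $W^N$ is constant on the image of some line.*

Here a *line* is a map $\lambda:W\to W^N$ with a non-empty set $I\subseteq[N]$ of *moving coordinates*: $\lambda(f)_i=f$ for $i\in I$, while $\lambda(f)_i$ does not depend on $f$ for $i\notin I$.

Fix $M\geq1$. Using distinct variables $y^k_j$, $a_k$ and $q_k$, define sets of implicational formulas by
$$\Delta_0=\{\,y^0_1\to(\cdots\to(y^0_M\to q_0))\,\},$$
$$\Delta_{k+1}=\Delta_k\cup\{\,y^{k+1}_j\to(a_{k+1}\to y^k_j)\mid j\in[M]\,\}\cup\{\,(a_{k+1}\to q_k)\to q_{k+1}\,\}.$$
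Put $\Gamma_k=\Delta_k\cup\{y_1^k,\dots,y^k_M\}$. Then
$$\Gamma_k\vdash_{\mathsf{IPC}}q_k. \tag{1}$$
This is clear for $k=0$. From $\Gamma_{k+1}$ and the assumption $a_{k+1}$ we obtain $\Gamma_k$, and so $q_k$ by induction. Discharging the assumption yields $a_{k+1}\to q_k$, and then $q_{k+1}$.

A *valuation* on a tree $T$ assigns upward closed subsets of $T$ to variables. A valuation of $\mathrm{props}(\Delta_k)$ is *$k$-good* if the root forces $\Delta_k$ and $q_k$ holds exactly off the root. The *depth* of a tree is that of its root. When a map is defined on valuations of a set of variables, we apply it to larger valuations by restriction.

**Lemma 5.** *For all $k\ge0$ and $r\ge1$ there is a finite tree $T$ of depth $k+1$ with the following property. Suppose that, for each $\Theta\subseteq\Delta_k$ with $|\Theta|\le k$, we are given a colouring $\chi_\Theta$ of the valuations of $\mathrm{props}(\Theta)$ on $T$ with at most $r$ colours. Then there are $k$-good valuations $f_1,\dots,f_M$ on $T$ such that:*

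1. *$f_j(y^k_i)=T$ whenever $i\ne j$;*
2. *for each such $\Theta$, the colour $\chi_\Theta(f_j)$ is the same for all but at most $|\Theta|$ indices $j$.*

*Proof.* We use induction on $k$, for all $r$ simultaneously. For $k=0$, take a single point, and let $f_j$ make just $y^0_j$ and $q_0$ false.

For the step from $k$ to $k+1$, let $r$ be given. Let $T$ be the tree supplied for $k$ and $r^{2^{M+1}}$ colours. Let $W$ be the finite non-empty set of $k$-good valuations on $T$. Choose $N$ by the Hales–Jewett theorem for $W$ and $r^{2^{|\Delta_k|}}$ colours. Let $T'$ consist of a new root below $N$ disjoint copies of $T$. To show that $T'$ works, let colourings $\chi_\Theta$ be given for all $\Theta\subseteq\Delta_{k+1}$ with $|\Theta|\le k+1$.

*Words as valuations.* A word $w\in W^N$ defines a valuation $\hat w$ of $\mathrm{props}(\Delta_k)$ on $T'$. Use $w_i$ on the $i$-th copy, and let the new root force a variable iff all $N$ old roots do.

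The same equivalence then holds for every implicational formula in these variables. One direction is persistence. For the other, suppose that all old roots force $A\to B$ and that the new root forces $A$. Then all old roots force $B$, and by induction so does the new root. In particular, the new root forces $\Delta_k$ under $\hat w$.

*Choosing a line.* Colour each word $w$ by the list of the values $\chi_\Theta(\hat w)$, for $\Theta\subseteq\Delta_k$ with $|\Theta|\le k+1$. Take a monochromatic line $\lambda$, with set $I$ of moving coordinates. For $f\in W$, let $f^+$ extend $\widehat{\lambda(f)}$ as follows:

- $a_{k+1}$ holds exactly on the copies indexed by $I$;
- $q_{k+1}$ holds exactly off the new root;
- $y_j^{k+1}$ holds exactly where $a_{k+1}\to y_j^k$ does.

The root of a copy indexed by $I$ forces $a_{k+1}$ and not $q_k$. Hence the new root does not force $a_{k+1}\to q_k$, and $f^+$ is $(k+1)$-good. The construction also has these properties:

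- (a) for $\Theta\subseteq\Delta_k$ with $|\Theta|\le k+1$, the colour $\chi_\Theta(f^+)$ does not depend on $f$;
- (b) for $x\in\mathrm{props}(\Delta_k)$, the set $f^+(x)$ depends on $f$ only through $f(x)$;
- (c) $f^+(a_{k+1})$, $f^+(q_k)$ and $f^+(q_{k+1})$ do not depend on $f$;
- (d) if $f(y^k_j)=T$, then $f^+(y_j^{k+1})=T'$.

*Sets containing a new formula.* Let $\Theta\subseteq\Delta_{k+1}$, with $|\Theta|\le k+1$ and $\Theta\not\subseteq\Delta_k$. Then $\Theta_0=\Theta\cap\Delta_k$ has at most $k$ members. Put
$$J(\Theta)=\{j\mid y^{k+1}_j\to(a_{k+1}\to y^k_j)\in\Theta\}.$$
Call $f\in W$ *suitable for* $\Theta$ if $f(y_j^k)=T$ for all $j\in J(\Theta)$. By (b)–(d), for suitable $f$ the restriction of $f^+$ to $\mathrm{props}(\Theta)$ is determined by the restriction of $f$ to $\mathrm{props}(\Theta_0)$. So there is an $r$-colouring $\eta_\Theta$ of the valuations of $\mathrm{props}(\Theta_0)$ on $T$ such that
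$$\chi_\Theta(f^+)=\eta_\Theta(f)\quad\text{for all $f$ suitable for }\Theta .$$

Each $\Theta_0$ arises from at most $2^{M+1}$ sets $\Theta$. Let $\chi'_{\Theta_0}$ be the colouring that lists all the corresponding $\eta_\Theta$. Apply the property of $T$ to the colourings $\chi'_{\Theta_0}$, obtaining $f_1,\dots,f_M$.

The valuations $f_1^+,\dots,f_M^+$ are as required. Item 1 follows from (d). For $\Theta\subseteq\Delta_k$, item 2 follows from (a). For any other $\Theta$, the valuation $f_j$ is suitable whenever $j\notin J(\Theta)$. The number of exceptional indices is therefore at most $|J(\Theta)|+|\Theta_0|\le|\Theta|$. ∎

In the next theorem, $\to$ may be primitive or may abbreviate a formula in two variables.

**Theorem 4.** *Let $k\ge1$, and let $\mathcal C$ be a finite calculus, of any dimension and over any signature, such that:*

1. *$p,\ p\to q\vdash_{\mathcal C}q$;*
2. *every implicational theorem of $\mathsf{IPC}$ is a theorem of $\mathcal C$;*
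3. *every implicational theorem of $\mathcal C$ belongs to $\mathsf{BD}_{k+1}$.*

*Then $\mathcal C$ is not $k$-analytic.*

*Proof.* We first show that, for finite implicational $\Gamma\cup\{A\}$,
$$\Gamma\vdash_{\mathsf{IPC}}A\quad\text{implies}\quad\Gamma\vdash_{\mathcal C}A,\quad\text{which implies}\quad\Gamma\vdash_{\mathsf{BD}_{k+1}}A.\tag{2}$$
The first implication follows from the intuitionistic deduction theorem and hypotheses 1 and 2.

For the second we use Prucnal's substitution [17]. Write $\Gamma\to B$ for $G_1\to(\cdots\to(G_\ell\to B))$, where $\Gamma=\{G_1,\dots,G_\ell\}$, and let $\tau(p)=\Gamma\to p$. By induction on an implicational formula $B$, the formula $\tau(B)$ is intuitionistically equivalent to $\Gamma\to B$. Thus every $\tau(G_i)$ is a theorem of $\mathcal C$. If $\Gamma\vdash_{\mathcal C}A$, then $\tau(A)$ is one too, and hypothesis 3 gives $\Gamma\to A\in\mathsf{BD}_{k+1}$.

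Now let $d$ be the dimension of $\mathcal C$, and suppose that $\Psi$ witnesses its $k$-analyticity. Put $M=km+2$ and $E=\mathrm{Sub}^\Psi(\Gamma_k\Rightarrow q_k)$. The variables of any subformula of this statement all occur in a single member of $\Delta_k$. So for each $F\in E$ we may choose $\Theta_F\subseteq\Delta_k$ with $|\Theta_F|\le k$ and $\mathrm{props}(F)\subseteq\mathrm{props}(\Theta_F)$. Let $T$ be the tree of Lemma 5 for $k$ and $r=2^{d|E|}$.

Take a variable $p_U$ for each upward closed $U\subseteq T$, and let $O$ be $T$ without its root. For a valuation $g$ on $T$, let $\sigma_g$ be the substitution that replaces each $x$ in the domain of $g$ by $p_{g(x)}$. Consider the finite set
$$D=\{\sigma_f(G)\mid f\text{ is a valuation of }\mathrm{props}(\Delta_k)\text{ on }T,\ G\in\Gamma_k,\text{ the root forces }G\text{ under }f\}.$$
Under the valuation $p_U\mapsto U$, the root forces $D$ and not $p_O$. By (2) and Lemma 1, some total coherent position $v$ accepts $D$ and not $p_O$.

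Let $\chi_\Theta(g)$ be the list of the values $v(\sigma_g(F))$, for those $F\in E$ with $\Theta_F=\Theta$. This uses at most $r$ colours. Take $f_1,\dots,f_M$ from Lemma 5, and set $v_j=v\circ\sigma_{f_j}$.

Each $v_j$ is total and coherent, and accepts $\Gamma_k\setminus\{y_j^k\}$. It does not accept $q_k$, since $\sigma_{f_j}(q_k)=p_O$. For $F\in E$, the value $v_j(F)$ is an entry of $\chi_{\Theta_F}(f_j)$, so it is the same for all but at most $k$ indices. By Lemma 2, $\Gamma_k\Rightarrow q_k$ has no $\Psi$-analytic proof. Yet it is provable, by (1) and (2). ∎

Theorems 2 and 4 give the exact number of variables.

**Corollary 1.** *For $n\geq1$, the least $k$ such that $\mathsf{BD}_n$ has a finite $k$-analytic calculus is $n$. It is attained in two dimensions and in the original language.*

Letting $k$ vary in Theorem 4 gives the following.

**Corollary 2.** *If a finite calculus $\mathcal C$ satisfies $p,\ p\to q\vdash_{\mathcal C}q$ and has exactly the intuitionistic implicational theorems, then it is not analytic.*

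**Example 2.** Corollary 2 applies to any finite calculus that captures, on finite sets of premises, one of the following:

- intuitionistic or minimal logic;
- any consistent intermediate logic with the disjunction property, since these have the same disjunction-free theorems as $\mathsf{IPC}$ (a theorem of Minari and Zakharyaschev; see [4, Ch. 15]);
- Nelson's logic N4 [1], or the verification-preserving consequence of Wansing's 2Int [22];
- the global consequence of S4, reading $A\to B$ as $\Box A\supset\Box B$, as in Gödel's translation.

This does not conflict with the subformula property of Gentzen's intuitionistic calculi. Their rules discharge assumptions, which Hilbert-style rules cannot do.

### 4.3 Membership in coNP is not enough

The logics of Example 2 are PSPACE-hard. One might therefore still hope that membership in coNP, which is necessary by [10], is also sufficient. We now give a counterexample.

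Let $\mathrm{tw}(0)=1$ and $\mathrm{tw}(n+1)=2^{\mathrm{tw}(n)}$. For $n\ge3$ and $h\ge1$, the frame $K(n,h)$ consists of:

- maximal points $e_1,\dots,e_n$;
- pairwise incomparable points $b_1,\dots,b_n$, with $b_i<e_j$ iff $i\ne j$;
- a chain $c_1>\dots>c_h$ below all of these.

The top two layers are familiar from constructions of antichains of frames. Let $\mathsf L_*$ be the logic of the frames $K(n,h)$ with $h\le\mathrm{tw}(n)$.

Let $\Lambda(n,h)$ consist of the formulas
$$\neg(z_i\wedge z_j)\ \ (i<j\le n),\qquad\neg\neg(z_1\vee\dots\vee z_n),\qquad\Bigl(\neg z_i\to\bigvee_{j\ne i}\neg z_j\Bigr)\to q\ \ (i\le n),$$
$$y_i\to q\ \ (i\le h),\qquad (y_j\to y_i)\to y_j\ \ (i<j\le h).$$
At a point of one of these frames where $q$ fails, the first line says that there are exactly $n$ maximal points. The second says that the depth is at least $h$. The details are in the appendix, where we prove the next lemma.

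**Lemma 6.**

1. *A formula with $\ell$ subformulas that is not in $\mathsf L_*$ is refuted on some $K(n,h)$ with $h\le \mathrm{tw}(n)$, $n\le3\ell$ and $h\le\ell$.*
2. *For $n\geq3$, we have $\Lambda(n,\mathrm{tw}(n))\nvdash_{\mathsf L_*}q$ and $\Lambda(n,\mathrm{tw}(n)+3)\vdash_{\mathsf L_*}q$.*

**Theorem 5.** *The intermediate logic $\mathsf L_*$ is coNP-complete. No finite calculus for it is analytic, whatever its dimension and further connectives.*

*Proof.* Membership in coNP follows from Lemma 6(1). Hardness follows from Glivenko's theorem, since $A$ is a classical tautology iff $\neg\neg A\in\mathsf L_*$.

Suppose that $\Psi$ witnesses the $k$-analyticity of a finite $d$-dimensional calculus for $\mathsf L_*$. Write $E_h=\mathrm{Sub}^\Psi(\Lambda(n,h)\Rightarrow q)$. The *indices* of a formula are the $i$ for which $y_i$ occurs in it. Each $F\in E_h$ has at most $2k$ indices.

A strictly increasing map $\iota$ into $[h']$, defined at least on the indices of $F$, acts as the substitution $y_i\mapsto y_{\iota(i)}$. We have $\iota F\in E_{h'}$, and $\iota F\in\Lambda(n,h')$ if $F\in\Lambda(n,h)$.

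We use the Erdős–Rado bound for Ramsey's theorem [7] in the following form. With $k$ and $m$ fixed, there is a function $R$, bounded by a fixed iterate of the exponential, such that every $r$-colouring of the $2k$-element subsets of a set of size at least $R(r)$ has a homogeneous set of size $2km+2k$. Since $|E_{2k}|$ is polynomially bounded in $n$, we may fix $n\geq3$ with
$$\mathrm{tw}(n)\ge R\bigl(2^{d|E_{2k}|}\bigr).$$
Put $h=\mathrm{tw}(n)$. By Lemmas 6(2) and 1, some total coherent $v$ accepts $\Lambda(n,h)$ and not $q$.

Colour each $2k$-element set $X\subseteq[h]$ by the list of the values $v(\iota_XF)$ for $F\in E_{2k}$, where $\iota_X$ enumerates $X$ in increasing order. Take a homogeneous set $H$ of size $2km+2k$, and let $Z$ consist of its first $2km$ elements.

For $F\in E_{h+3}$, define $u(F)=v(\iota F)$, where $\iota$ is any strictly increasing map from the indices of $F$ into $Z$. This does not depend on $\iota$. Indeed, suppose $F$ has $j$ indices, and let $F'\in E_{2k}$ result from renumbering them $1,\dots,j$ in order. Then $\iota F=\iota_XF'$, where $X$ consists of the image of $\iota$ and the last $2k-j$ elements of $H$. Homogeneity gives the claim.

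Any $m$ formulas of $E_{h+3}$ have at most $2km$ indices in all. A single $\iota$ therefore serves them all, and $u$ agrees on them with $v\circ\iota$. So $u$ is coherent by $(\ast)$. It accepts $\Lambda(n,h+3)$ and not $q$. By Lemma 1, $\Lambda(n,h+3)\Rightarrow q$ has no $\Psi$-analytic proof, although it is provable by Lemma 6(2). ∎

## 5 Conclusion

For the logics $\mathsf{BD}_n$ with $n\geq2$, taken in their own language, dimensions and variables cannot replace one another. A finite analytic calculus needs at least two dimensions and at least $n$ variables, and $\mathcal C_n$ meets both bounds. Intuitionistic logic has no finite analytic calculus because the required number of variables grows with the depth. The logic $\mathsf L_*$ shows that such calculi may also fail to exist inside coNP.

Three questions remain. First, our lower bounds concern statements with premises. They do not apply to calculi required to be analytic only on statements $\varnothing\Rightarrow A$, where the goal supplies many more subformulas. Second, we do not know whether a finitely axiomatizable intermediate logic in coNP can lack a finite analytic calculus. Third, rejection in $\mathcal C_n$ serves only to record what holds at other points of a model. It would be interesting to know whether it can at the same time express a natural notion of refutation.

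## A Proofs of auxiliary results

**Proof of Lemma 1.** Let $s=X/Y$. Suppose a coherent position on $E$ violates $s$, and consider a proof of $s$ within $E$. The position satisfies the label of the root. Whenever it satisfies the label of an inner node, coherence provides a child, not labelled $\star$, whose label it also satisfies. We thus reach a leaf whose label is disjoint from $Y$, which is impossible.

Conversely, suppose that every position on $E$ violating $s$ also violates some instance within $E$. By compactness of $\mathcal P([d])^E$, a finite set $\mathcal R$ of instances suffices for this. Start with a root labelled $X$. If a leaf has a label $Z\ne\star$ disjoint from $Y$, the position satisfying exactly $Z$ violates $s$. It therefore violates some member of $\mathcal R$, and we expand the leaf by that instance. No instance is used twice on a branch, so the process ends with a proof. ∎

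**Proof of Lemma 6.** (1) Let $A$ have $\ell$ subformulas and fail in a model on $K(n,h)$, where $h\le\mathrm{tw}(n)$. Call a point *critical for* $B$ if it is maximal among the points not forcing $B$. For each subformula $B$ of $A$, mark:

- two points $e_i$ critical for $B$, or all such points if there are fewer than two;
- one point $b_i$ critical for $B$, if there is one;
- the point $c_i$ critical for $B$, if there is one.

Choose a set $I\subseteq[n]$ of size $\min(n,3\ell)$ containing the indices of the marked $e_i$ and $b_i$. Let $K'$ consist of the $e_i$ and $b_i$ with $i\in I$, together with $\min(h,\ell)$ points of the chain, including the marked ones. Then $K'\cong K(\min(n,3\ell),\min(h,\ell))$. This is one of the frames defining $\mathsf L_*$, because $h\leq\mathrm{tw}(n)$ and $\ell\le\mathrm{tw}(3\ell)$.

Suppose $x\in K'$ does not force a subformula $B$ in the original model. We claim that some $x'\geq x$ in $K'$ is critical for $B$. This is trivial if $x$ is critical, so assume it is not.

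- If $x=b_i$, some $e_j$ with $j\ne i$ is critical, and then some marked critical $e_j$ has $j\ne i$.
- If $x$ is on the chain, some point above it is critical. A critical point of the same kind was marked, and it too lies above $x$.

A point critical for $B\to B'$ forces $B$ and not $B'$. By induction, restriction to $K'$ therefore preserves the forcing of the subformulas of $A$. Since $K'$ contains a point critical for $A$, it refutes $A$.

(2) On $K(n,h)$, let $z_i$ hold only at $e_i$, let $y_i$ hold exactly at the points strictly above $c_i$, and let $q$ hold exactly off the root. The root forces each $\neg(z_i\wedge z_j)$, as well as $\neg\neg(z_1\vee\dots\vee z_n)$. It forces no $y_i$. Because of $b_i$, it does not force $\neg z_i\to\bigvee_{j\ne i}\neg z_j$ either. So it forces all the premises that end in $q$.

For $i<j$, a point not forcing $y_j$ lies below $c_i$, which forces $y_j$ and not $y_i$. So the root forces $(y_j\to y_i)\to y_j$. Taking $h=\mathrm{tw}(n)$ proves the first assertion.

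For the second, let a point $x$ of a model on $K(n',h')$, with $h'\le\mathrm{tw}(n')$, force $\Lambda(n,h)$ and not $q$. Every maximal point above $x$ forces exactly one $z_i$; call $i$ its *type*. For each $i\in[n]$, the formula $\neg z_i\to\bigvee_{j\ne i}\neg z_j$ fails at $x$. So there is $x_i\ge x$ above which exactly the types other than $i$ occur.

Since $n\ge3$, the point $x_i$ lies below at least two maximal points. It does not lie below all of them, since type $i$ occurs above $x_j$ for $j\neq i$. Thus the $x_i$ are distinct points among $b_1,\dots,b_{n'}$. It follows that $x$ is on the chain and that every maximal point has a type. Each $x_i$ lies below all maximal points but one, so each type occurs exactly once. Hence $n'=n$.

Finally, $x$ does not force $y_h$. If a point $x'\ge x$ does not force $y_j$, with $j>1$, then it does not force $y_j\to y_{j-1}$. So some point strictly above $x'$ does not force $y_{j-1}$. This produces a chain of $h$ points, whence $h\le h'+2\le\mathrm{tw}(n)+2$. No such $x$ exists, therefore, when $h=\mathrm{tw}(n)+3$. ∎
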